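\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\def\e{{\rm e}}
\def\bB{{\boldsymbol B}}\def\bC{{\boldsymbol C}}\def\bG{{\boldsymbol G}}
\def\bH{{\boldsymbol H}}\def\bI{{\boldsymbol I}}\def\bJ{{\boldsymbol J}}
\def\bS{{\boldsymbol S}}\def\bT{{\boldsymbol T}}\def\bW{{\boldsymbol W}}
\def\bY{{\boldsymbol Y}}\def\bZ{{\boldsymbol Z}}
\def\bu{{\boldsymbol u}}\def\bz{{\boldsymbol z}}\def\be{{\boldsymbol e}}
\def\bPhi{{\boldsymbol\Phi}}\def\bGam{{\boldsymbol\Gamma}}
\def\hC{\hat{\bC}}\def\hS{\hat{\bS}}

\begin{document}
\title{The Cost of Choosing the Projection Dimension in Random Matrix Estimation of Spectral Precision Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When $p$ channels are analysed with $K<p$ tapers, the spectral precision matrix can be estimated by inverting random $L$-dimensional projections of the singular spectral matrix estimate and averaging. We ask how much is lost by not knowing the best $L$. Under Kullback--Leibler loss the cost is bounded independently of both the number of channels and the true spectral matrix. For example, an explicit estimator has risk at most $140\log K$ above that of the best random matrix estimator with $L\le K/2$, and of the best diagonally loaded inverse with at most $K/2$ degrees of freedom, even when these are tuned and rescaled by an oracle. The estimator is a weighted average of loaded inverses, corrected so that its risk is exactly an expected log-determinant. The bound then follows from deterministic inequalities. We also show that, with one dominant source, the previously proposed predictive risk rule for $L$ and the inverse Ledoit--Wolf and Rao--Blackwell estimators all have unbounded excess risk.
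\end{abstract}

\begin{IEEEkeywords}
Diagonal loading, oracle inequality, precision matrix, random matrix theory, spectral matrix.
\end{IEEEkeywords}

\section{Introduction}

Graphical modelling of a stationary $p$-vector-valued time series rests on the precision matrix $\bC(f)$, the inverse of the spectral matrix $\bS(f)$ at frequency $f$. A multitaper estimator $\hS(f)$ built from $K$ tapers has rank at most $K$, and $K$ is limited by the frequency resolution required. When $p>K$ the estimator must be regularized before inversion, and the amount of regularization must be chosen from the same $K$ observations.

Marzetta, Tucci and Simon \cite{MTS} project $\hS$ onto a random $L$-dimensional subspace, invert it there, and average over subspaces. Walden and Schneider-Luftman \cite{WS} brought this method to spectral analysis and proposed choosing $L$ by a cross-validated predictive risk. Their simulations show gains over the inverse of the Ledoit--Wolf (LW) estimator. This paper asks what ignorance of the best $L$ must cost. All $p$ eigenvalues of the estimator move with $L$, and $p-K$ of them belong to directions in which nothing has been observed. One would therefore expect a cost that grows with $p$, and perhaps with the condition number of $\bS$. It need do neither. We review earlier work first.

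The LW estimator \cite{LW04} and its Rao--Blackwell (RB) versions \cite{Chen,WS} tune linear shrinkage for estimating $\bS$ itself. Linear and ridge-type shrinkage aimed at the inverse were studied in \cite{KS,KI,Wang,SW,BP}. The results there are dominance over simpler estimators, plug-in approximations to an oracle, or large-dimensional asymptotics. Nonlinear shrinkage \cite{LW21} is asymptotically optimal in a wider class, under bounds on the true eigenvalues. For the random projection estimator of $\bS$, which is linear in $\hS$, the dimension was chosen by unbiased risk estimation in \cite{Sabnis}.

Among finite-sample results, \cite{Morisset} estimates the error of a loaded inverse, but requires a well-conditioned sample covariance matrix, and its constants involve the extreme true eigenvalues. The oracle inequality of \cite{Boileau} for cross-validation concerns the covariance matrix and has a dimension-dependent remainder. We know of no earlier guarantee for a choice of $L$ in the precision estimator. Nor do we know of one for diagonal loading with $p>K$ whose remainder is free of $p$ and $\bS$.

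Our approach is modelled on work for a Gaussian mean, where estimators are combined with smooth weights and analysed by Stein's identity \cite{George,LB}; see also \cite{BY} on tuning ridge regression at constant cost. In those analyses the derivatives of the weights appear in the risk. Here we put them into the estimator.

After background material in Section~\ref{sec:back}, the contributions are as follows.
\begin{enumerate}
\item Section~\ref{sec:det} shows that a rescaling of the random matrix estimator always lowers its risk, and turns the risk into an expected log-determinant. This gives a benchmark that neither this estimator nor diagonal loading can beat.
\item Section~\ref{sec:avg} contains the main result, Theorem~\ref{th:main}. It gives an explicit estimator which attains the best benchmark up to a remainder involving neither $p$ nor $\bS$. A variant for moderate $p$, Theorem~\ref{th:all}, needs no upper limit on $L$.
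\item Section~\ref{sec:ex} shows that no such bound holds for the predictive risk rule, or for the inverse LW and RB estimators.
\end{enumerate}

\section{Spectral Matrix Estimation}\label{sec:back}

We fix a frequency and suppress it. Let $\bJ_k$ be the vector Fourier transform of the series multiplied by the $k$th taper. As in \cite{WS}, we take the columns of $\bJ=[\bJ_1,\ldots,\bJ_K]$ to be independent ${\cal N}^C_p\{{\bf 0},\bS\}$ vectors. Throughout, $p>K\ge2$ and $\bS$ is an arbitrary positive definite matrix. The matrix $\bW=\bJ\bJ^H=K\hS$ has, with probability one, distinct nonzero eigenvalues $\lambda_1>\cdots>\lambda_K$, with unit eigenvectors $\bu_i$. We write $\partial_i=\lambda_i\,\partial/\partial\lambda_i$.

The risk of a positive definite estimator $\hC$ is
\begin{equation}\label{eq:risk}
R(\hC)=E\{\tr(\hC\bS)-\log\det(\hC\bS)-p\}.
\end{equation}
The loss here is the Kullback--Leibler divergence from the true law of $\bJ_k$ to the fitted one, also known as Stein's loss. It is not divided by $p$.

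\subsection{Random Matrix Estimators}
For $1\le L<K$, let $\bPhi$ be an $L\times p$ Haar distributed matrix with orthonormal rows. The estimator used in \cite{WS} is
$$
\hC^\star_L=\frac{pK}{L}\bH_L,\qquad
\bH_L=E_{\bPhi}\{\bPhi^H(\bPhi\bW\bPhi^H)^{-1}\bPhi\}.
$$

\subsection{Diagonal Loading}
We index the loading by its degrees of freedom. For real $0<\ell<K$, define $t_\ell>0$ by
$$
\sum_{i=1}^K q_i(\ell)=\ell,\qquad q_i(\ell)=\frac{\lambda_i}{\lambda_i+t_\ell},
$$
and put
$$
\bG_\ell=(\bW+t_\ell\bI)^{-1},\qquad
\bB_\ell=\frac{p(K-\ell)}{\ell}\bG_\ell,\qquad
F_\ell=\log\det\bB_\ell .
$$
Dropping the argument $\ell$ when it is clear, let
$$
y_i=\frac{q_i}{\ell},\qquad
\gamma_i=\frac{q_i(1-q_i)}{\sum_jq_j(1-q_j)},\qquad
\epsilon_i=(1-q_i)\gamma_i,\qquad
b_\ell=\frac{K-\ell}{\ell\,t_\ell}.
$$
Both $(y_i)$ and $(\gamma_i)$ are probability vectors. The eigenvalue of $\bB_\ell$ is $p(K-\ell)y_i/\lambda_i$ on $\bu_i$, and $pb_\ell$ on the null space of $\bW$. Hence
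\begin{equation}\label{eq:F}
F_\ell=p\log p+K\log(K-\ell)+\sum_i\log(y_i/\lambda_i)+(p-K)\log b_\ell .
\end{equation}
Implicit differentiation gives $\partial_i\log t_\ell=\gamma_i$. Since $t_\ell\tr\bG_\ell=p-\ell$, we get
\begin{equation}\label{eq:g}
g_i(\ell):=-\partial_iF_\ell=q_i+(p-\ell)\gamma_i\ge0,\qquad \sum_ig_i(\ell)=p.
\end{equation}
Finally, $q_K\le\ell/K\le q_1$ gives $\lambda_K\le1/b_\ell\le\lambda_1$. Also $E\{1/\lambda_K\}<\infty$ because $p>K$. So $\bG_\ell$ and $F_\ell$ are integrable.

\section{Risk as a Determinant}\label{sec:det}

Call $\hC$ \emph{calibrated} if $E\{\tr(\hC\bS)\}=p$ for every $\bS$. For such an estimator
\begin{equation}\label{eq:cal}
R(\hC)=-E\{\log\det\hC\}-\log\det\bS .
\end{equation}
An inequality between the determinants of two calibrated estimators, valid for all data, therefore orders their risks for all $\bS$. Our benchmark is
$$
R_\ell=-E\{F_\ell\}-\log\det\bS .
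$$

Two lemmas are needed; both are proved in the Appendix. The first is an identity of Stein--Haff type \cite{Haff}. Call a real function $w$ of $\lambda_1,\ldots,\lambda_K$ \emph{regular} if it is continuously differentiable in $\bJ$ wherever $\bJ$ has full rank, and $w$ and all the $\partial_iw$ are bounded.

\begin{lemma}\label{le:stein}
For regular $w$ and $0<\ell<K$,
$$
E\Big\{\tr\Big(\bS\bG_\ell\Big[(K-\ell)w\bI+\sum_i(\partial_iw-\epsilon_iw)\bu_i\bu_i^H\Big]\Big)\Big\}=\ell\,E\{w\}.
$$
\end{lemma}

The matrices $\bH_L$ and $\bG_L$ are known to be close in large dimensions \cite{Der,LeJ}. An approximation would leave an error multiplied by $p$ in the log-determinant, so we use an exact one-sided comparison.

\begin{lemma}\label{le:det}
For $1\le L<K$, $\det\bH_L\le\det\bG_L$.
\end{lemma}

\begin{theorem}\label{th:bench}
The estimator $\tilde\bC_L=(1-L/K)\hC^\star_L$ is calibrated, and
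\begin{equation}\label{eq:gap}
R(\hC^\star_L)-R(\tilde\bC_L)=p\Big[\frac{L}{K-L}-\log\frac{K}{K-L}\Big]\ge\frac{pL^2}{2K(K-L)} .
\end{equation}
Further, for every constant $c>0$, every $1\le L<K$ and every $0<\ell<K$,
\begin{equation}\label{eq:bench}
R(c\,\hC^\star_L)\ge R(\tilde\bC_L)\ge R_L,\qquad R(c\,\bG_\ell)\ge R_\ell .
\end{equation}
\end{theorem}

\begin{proof}
Given $\bPhi$, the matrix $\bPhi\bW\bPhi^H$ is complex Wishart, and its inverse has mean $(\bPhi\bS\bPhi^H)^{-1}/(K-L)$ \cite{MK}. Thus $E\{\tr(\bH_L\bS)\}=L/(K-L)$, and $\tilde\bC_L$ is calibrated. (The same expectation occurs in \cite[eqn.~(14)]{MTS}.) Its risk is finite since $\bH_L\succeq L\bI/(p\lambda_1)$, and
$$
R(c\,\tilde\bC_L)=R(\tilde\bC_L)+p(c-1-\log c).
$$
This is least at $c=1$. Taking $c=K/(K-L)$, and using $c-1-\log c\ge(c-1)^2/(2c)$ for $c\ge1$, gives (\ref{eq:gap}). By (\ref{eq:cal}) and Lemma~\ref{le:det}, $R(\tilde\bC_L)\ge R_L$.

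Lemma~\ref{le:stein} with $w=1$ gives $E\{\tr(\bB_\ell\bS)\}\ge p$, because $\epsilon_i\ge0$. So $R(c\bB_\ell)\ge R_\ell+p(c-1-\log c)\ge R_\ell$.
\end{proof}

\begin{remark}
Apart from a constant common to all $L$, $-\log\det\tilde\bC_L$ is an exactly unbiased estimate of the risk of $\tilde\bC_L$, with no tapers held out. However, the estimator obtained by picking the largest determinant need not be calibrated, so (\ref{eq:cal}) does not apply to it. The next section removes this difficulty.
\end{remark}

\section{Choice of $L$ by Corrected Averaging}\label{sec:avg}

\subsection{The Estimator}
Let $w_1,\ldots,w_M$, with $M<K$, be regular nonnegative weights summing to one. The \emph{corrected average} $\hC$ has eigenvalue $\hat c_i$ on $\bu_i$ and $\hat c_0$ on the null space of $\bW$, where
\begin{equation}\label{eq:est}
\hat c_i=\frac{p}{\lambda_i}\sum_{L=1}^M y_i(L)\big\{[K-L-\epsilon_i(L)]w_L+\partial_iw_L\big\},\qquad
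\hat c_0=p\sum_{L=1}^Mw_Lb_L .
\end{equation}
Without the terms in $\epsilon_i$ and $\partial_iw_L$ this would be $\sum_Lw_L\bB_L$. With them it is exactly calibrated: apply Lemma~\ref{le:stein} to $w_L$ with $\ell=L$, multiply by $p/L$, and sum over $L$. It remains to see that the correction takes little from the determinant.

\begin{lemma}\label{le:avg}
Suppose that for all data there are numbers $\xi_i(L)\ge0$, with $\sum_i\xi_i(L)\le1/3$ for each $L$, such that for each $i$
\begin{equation}\label{eq:cond}
-\sum_Ly_i(L)\,\partial_iw_L\le\sum_L(K-L)\,w_L\,y_i(L)\,\xi_i(L).
\end{equation}
Then $\hC$ is positive definite and, for all $0<\ell<K$,
$$
R(\hC)\le R_\ell+E\Big\{F_\ell-\sum_Lw_LF_L\Big\}+\log6 .
$$
\end{lemma}

\begin{proof}
First, $\sum_i\epsilon_i(L)\le(K-L)/2$. If $K-L\ge2$ this follows from $\sum_i\epsilon_i\le1$. If $K-L=1$, the numbers $a_i=1-q_i$ sum to one, and
$$
\sum_i\epsilon_i=\frac{\sum_{i<j}a_ia_j(a_i+a_j)}{2\sum_{i<j}a_ia_j}\le\frac12 .
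$$
So $\eta_i(L)=\xi_i(L)+\epsilon_i(L)/(K-L)$ has $\sum_i\eta_i(L)\le5/6$, and $\prod_i[1-\eta_i(L)]\ge1/6$. By (\ref{eq:cond}),
$$
\hat c_i\ge\sum_Lw_L\,\frac{p(K-L)y_i(L)}{\lambda_i}\,[1-\eta_i(L)]>0 .
$$
Concavity of the logarithm, applied to each eigenvalue, gives $\log\det\hC\ge\sum_Lw_LF_L-\log6$. Now use (\ref{eq:cal}).
\end{proof}

\subsection{A Bound Free of the Number of Channels}
We want weights that concentrate on the largest $F_L$. By (\ref{eq:g}) the derivatives of $F_L$ have total size $p$, so (\ref{eq:cond}) appears to forbid this when $p$ is large. The next lemma, proved in the Appendix, supplies the cancellation needed. Write $[x]_+=\max\{x,0\}$.

\begin{lemma}\label{le:pair}
Let $0<\ell<\ell'<K$, let primes denote quantities at $\ell'$, and put $\tau=\log(b_{\ell'}/b_\ell)$. Then $\tau\ge0$, $\prod_iy_i'\ge\prod_iy_i$, and
\begin{equation}\label{eq:pair}
\sum_i\Big[\frac{y_i'-y_i}{y_i'+y_i}\,(\gamma_i'-\gamma_i)\Big]_+\le5\tau .
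\end{equation}
\end{lemma}

With (\ref{eq:F}), the first two assertions give
\begin{equation}\label{eq:mono}
0\le(p-K)\tau\le F_{\ell'}-F_\ell+K\log\frac{K-\ell}{K-\ell'} .
\end{equation}
Thus two loadings can have comparable determinants only if $\tau$ is of order $1/p$, and then (\ref{eq:pair}) cancels the factor $p$ in (\ref{eq:g}). Also, by (\ref{eq:mono}), rounding up costs little:
\begin{equation}\label{eq:round}
F_\ell\le F_L+K/(K-L),\qquad L=\lceil\ell\rceil<K .
\end{equation}

Fix a largest dimension $1\le M<K$, and put
$$
m=K-M,\qquad A=K\log(2K/m),\qquad n=m/30 .
$$
If $n<\log_2K$, take $w_M=1$ and the other weights zero. Otherwise take
\begin{equation}\label{eq:w1}
w_L=\Big(\frac{A}{\Theta-F_L}\Big)^{n},\qquad L=1,\ldots,M,
\end{equation}
where $\Theta>\max_{L\le M}F_L$ is the unique number making the weights sum to one. Implicitly normalized power weights of this form come from sequential prediction \cite{AB}. Let $\hC_{(M)}$ be the resulting corrected average.

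\begin{theorem}\label{th:main}
For every $p>K$, every positive definite $\bS$ and every real $0<\ell\le M$,
\begin{equation}\label{eq:main}
R(\hC_{(M)})\le R_\ell+50\,\frac{K}{m}\,\log\Big(\frac{2K}{m}\Big)\log K .
\end{equation}
Hence $R_\ell$ may be replaced by $R(c\,\hC^\star_L)$ or $R(c\,\bG_\ell)$, for any $c>0$ and $L,\ell\le M$, which may depend on $\bS$. For $M=\lfloor K/2\rfloor$ the remainder is less than $140\log K$.
\end{theorem}

\begin{proof}
We show that Lemma~\ref{le:avg} applies and that
\begin{equation}\label{eq:def}
\max_{L\le M}F_L-\sum_Lw_LF_L\le\frac{A\log_2K}{n} .
\end{equation}
If $n<\log_2K$ the weights are constant, so $\xi_i=0$ will do. By (\ref{eq:mono}) the left side of (\ref{eq:def}) is then at most $K\log(K/m)\le A$, which suffices.

Now let $n\ge\log_2K$, and put $X_L=\Theta-F_L=Aw_L^{-1/n}\ge A$. Since $n\ge1$, concavity gives
\begin{equation}\label{eq:mean}
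\sum_Lw_LX_L=A\sum_Lw_L^{1-1/n}\le AK^{1/n}\le2A .
\end{equation}
The left side of (\ref{eq:def}) equals $\sum_Lw_LX_L-\min_LX_L\le A(K^{1/n}-1)$. As $2^x-1\le x$ on $[0,1]$, (\ref{eq:def}) follows.

By the implicit function theorem $\Theta$ is smooth. Differentiating $\sum_Lw_L=1$ gives
\begin{equation}\label{eq:dw}
\partial_iw_L=-\sum_{L'}a_{LL'}\,[g_i(L)-g_i(L')],\qquad
a_{LL'}=\frac{nw_L}{X_L}\,\omega_{L'},\qquad
\omega_L=\frac{w_L/X_L}{\sum_{L'}w_{L'}/X_{L'}} .
\end{equation}
In particular the weights are regular. Define
$$
\phi_i(L,L')=\Big[\frac{y_i(L)-y_i(L')}{y_i(L)+y_i(L')}\,\{g_i(L)-g_i(L')\}\Big]_+ .
$$
Both $a_{LL'}$ and $\phi_i(L,L')$ are symmetric in $L$ and $L'$. Therefore
$$
-\sum_Ly_i(L)\,\partial_iw_L
=\frac12\sum_{L,L'}a_{LL'}[y_i(L)-y_i(L')][g_i(L)-g_i(L')]
\le\sum_{L,L'}a_{LL'}\,y_i(L)\,\phi_i(L,L').
$$
This is (\ref{eq:cond}) with
$$
\xi_i(L)=\frac{n}{(K-L)X_L}\sum_{L'}\omega_{L'}\,\phi_i(L,L').
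$$

To bound $\sum_i\xi_i(L)$, write $g_i=[q_i+(K-L)\gamma_i]+(p-K)\gamma_i$. The bracketed terms are nonnegative and sum to $K$. By (\ref{eq:pair}) and then (\ref{eq:mono}),
\begin{align*}
\sum_i\phi_i(L,L')&\le2K+5(p-K)\,|\log(b_{L'}/b_L)|\\
&\le2K+5K\log(K/m)+5|X_L-X_{L'}|\\
&\le5\,(A+|X_L-X_{L'}|)\;\le\;5\max\{X_L,X_{L'}\}\;\le\;5X_LX_{L'}/A ,
\end{align*}
where the last two steps use $X_L,X_{L'}\ge A$. Next, $\sum_L\omega_LX_L$ is the $w$-weighted harmonic mean of the $X_L$, so it is at most $2A$ by (\ref{eq:mean}). Hence $\sum_i\xi_i(L)\le10n/m=1/3$, as required.

In both cases Lemma~\ref{le:avg}, (\ref{eq:round}) and (\ref{eq:def}) give
$$
R(\hC_{(M)})-R_\ell\le\frac{30}{\log2}\,\frac Km\log\Big(\frac{2K}m\Big)\log K+\frac Km+\log6 .
$$
Since $\log(2K/m)\log K\ge\log^22$ and $30/\log2+(1+\log6)/\log^22<50$, this proves (\ref{eq:main}). The other assertions follow from (\ref{eq:bench}) and $100\log4<140$.
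\end{proof}

\begin{remark}
No Haar integral has to be evaluated. Given the singular value decomposition of $\bJ$, one solves monotone scalar equations for $t_1,\ldots,t_M$ and $\Theta$. Formulae (\ref{eq:g}), (\ref{eq:est}) and (\ref{eq:dw}) then take $O(K^2)$ operations.
\end{remark}

\subsection{All Dimensions at Once}
When $p$ is comparable with $K$, the limit $M$ can be dispensed with. Take
$$
w_L=\frac1{K-1}\exp\Big\{\frac{(K-L)(F_L-\Theta)}{3p}\Big\},\qquad L=1,\ldots,K-1,
$$
with $\Theta$ again chosen to make the sum one. These are exponential weights with a separate rate for each $L$, as in \cite{Bubeck}. Call the corrected average $\hC_{\rm all}$.

\begin{theorem}\label{th:all}
For every $p>K$, every positive definite $\bS$ and every real $0<\ell\le K-1$,
$$
R(\hC_{\rm all})\le R_\ell+\frac{5p\log(\e K)}{K-\lceil\ell\rceil}.
$$
\end{theorem}

\begin{proof}
Differentiating $\sum_Lw_L=1$ shows that $-\partial_i\Theta$ is a weighted mean of the $g_i(L)$, and so lies in $[0,p]$. The weights are thus regular, and $-\partial_iw_L\le(K-L)w_Lg_i(L)/(3p)$. By (\ref{eq:g}), Lemma~\ref{le:avg} applies with $\xi_i(L)=g_i(L)/(3p)$.

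We have $F_L=\Theta+3p\log\{(K-1)w_L\}/(K-L)$. Using $w_L\le1$ and $x\log x\ge-1/\e$,
$$
F_L\le\Theta+\frac{3p\log K}{K-L},\qquad
\sum_Lw_LF_L\ge\Theta-\frac{3p}{\e(K-1)}\sum_{k=1}^{K-1}\frac1k .
$$
With (\ref{eq:round}), the remainder is at most $p/(K-\lceil\ell\rceil)$ times
$$
1+3\log K+(3/\e)\log(\e K)+\log6\le5\log(\e K).\qedhere
$$
\end{proof}

Comparing these remainders with (\ref{eq:gap}) shows that one estimator can dominate many of the $\hC^\star_L$ simultaneously.

\begin{corollary}
For every $\bS$, $R(\hC_{\rm all})<R(\hC^\star_L)$ for all $L<K$ with $L^2>10K\log(\e K)$. If $p\ge280K^2\log K$ and $M=\lfloor K/2\rfloor$, then $R(\hC_{(M)})<R(\hC^\star_L)$ for every $\bS$ and all $L\le M$.
\end{corollary}

\section{Example: One Dominant Source}\label{sec:ex}

The rule in \cite{WS} takes $\hat L$ to minimize
$$
\widehat{\rm PR}(L)=\frac1K\sum_{j=1}^K\big\|\hC_L^{\star[j]}\bJ_j\bJ_j^H-\bI\big\|_{\rm F}^2,\qquad1\le L\le K-2,
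$$
where $\hC_L^{\star[j]}$ is computed without $\bJ_j$. This criterion does not aim at $\bS^{-1}$. For a fixed matrix $\bT$, Gaussian fourth moments give
$$
E\|\bT\bJ_1\bJ_1^H-\bI\|_{\rm F}^2=\tr\{\bT[\bS^2+(\tr\bS)\bS]\bT^H\}-2\,{\rm Re}\tr(\bT\bS)+p .
$$
The minimizer is $[\bS+(\tr\bS)\bI]^{-1}$, whose condition number is below 2 whatever $\bS$ may be.

We also consider $\hC_{\rm LW}$ and $\hC_{\rm RB}$. These are the inverses of $(1-\hat\rho)\hS+\hat\rho\,(\tr\hS/p)\bI$, where $\hat\rho$ is the smaller of one and, respectively \cite{WS},
$$
\frac{\sum_k\|\bJ_k\bJ_k^H-\hS\|_{\rm F}^2}{K^2[\tr\hS^2-(\tr\hS)^2/p]}
\qquad\mbox{or}\qquad
\frac{(\tr\hS)^2-(\tr\hS^2)/K}{(K+1)[\tr\hS^2-(\tr\hS)^2/p]} .
$$

\begin{theorem}
Fix $p>K\ge4$, and let $\bS={\rm diag}\{\theta,1,\ldots,1\}$ with $\theta\ge1$. Each of $\hC^\star_{\hat L}$, $\hC_{\rm LW}$ and $\hC_{\rm RB}$ has
$$
\liminf_{\theta\to\infty}R/\log\theta\ge p-1 .
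$$
In contrast, $R_2\le p\log8$, so the risks of $\hC_{\rm all}$ and of $\hC_{(M)}$, $M\ge2$, are bounded in $\theta$.
\end{theorem}

\begin{proof}
Write $\bJ=\bS^{1/2}\bZ$ with $\bZ$ standard complex Gaussian, and hold $\bZ$ fixed as $\theta\to\infty$. Almost surely $\lambda_1$ and each $\|\bJ_j\|^2$ are of exact order $\theta$, while
$$
\lambda_K\ge\sigma^2_{\min}(\bZ)>0,\qquad\sum_{i\ge2}\lambda_i\le\|\bZ\|_{\rm F}^2 .
$$
The same bounds hold for the nonzero eigenvalues when a column is removed.

By \cite[eqns.~(44),(45)]{MTS}, $\bH_L$ commutes with $\bW$ and acts on its null space as the number $\mu_L$ in (\ref{eq:mu}) of the Appendix. From (\ref{eq:tail}) there,
$$
\mu_1\le\int_0^\infty\frac{{\rm d}s}{(1+\lambda_1s)(1+\lambda_2s)}=O\Big(\frac{\log\theta}{\theta}\Big),\qquad
\mu_L\ge\int_0^\infty\prod_{i\ge2}\frac{1}{1+\lambda_is}\,{\rm d}s\ge\frac1{\|\bZ\|_{\rm F}^{2}}\quad(L\ge2).
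$$
As $\tr\bH_1=(p-1)\mu_1$, we get $\widehat{\rm PR}(1)=O(\log^2\theta)$. The distance of $\bJ_j$ from the span of the other columns is at least $\sigma_{\min}(\bZ)$. So for $L\ge2$, $\|\hC_L^{\star[j]}\bJ_j\|$ stays away from zero, and $\widehat{\rm PR}(L)$ grows at least in proportion to $\theta$. Hence $\hat L=1$ for all large $\theta$, and $\|\hC^\star_{\hat L}\|=O(\theta^{-1}\log\theta)$.

Both forms of $\hat\rho$ are scale invariant, and $\theta^{-1/2}\bJ$ converges to a matrix whose only nonzero row is the first row of $\bZ$. At that matrix both are almost surely positive. So $\|\hC_{\rm LW}\|$ and $\|\hC_{\rm RB}\|$ are $O(1/\theta)$. The loss in (\ref{eq:risk}) is nonnegative and at least $-p\log\|\hC\|-\log\theta-p$, and Fatou's lemma gives the first assertion.

Finally, $2=\sum_iq_i(2)\le1+\sum_{i\ge2}\lambda_i/t_2$ gives $t_2\le\|\bZ\|_{\rm F}^2$. Thus $\bW+t_2\bI\preceq2\|\bZ\|_{\rm F}^2\,\bS$. Since $E\|\bZ\|_{\rm F}^2=pK$, Jensen's inequality gives $R_2\le p\log\{4K/(K-2)\}\le p\log8$.
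\end{proof}

\section{Concluding Discussion}
For projection dimensions up to any fixed fraction of $K$ below one, not knowing the best dimension costs $O(\log K)$ in total risk, for any number of channels and any spectral matrix. The proof needs no concentration of $\hS$, because calibration reduces the comparison of risks to a comparison of determinants.

We have not proved a lower bound, and do not claim that the remainders are of optimal order. The constants are too large to be informative at sizes such as $p=10$, $K=8$, where the estimators still need to be assessed by simulation. The results concern Kullback--Leibler loss, not the Frobenius loss reported in \cite{WS}. They compare with two families of estimators, not with all nonlinear shrinkage rules.

\appendix
\subsection{Proof of Lemma~\ref{le:stein}}
Write $\bG=\bG_\ell$, $t=t_\ell$ and $\bY=w\bG\bJ$. Let ${\cal D}\bY$ be the $p\times p$ matrix with entries $\sum_k\partial Y_{ak}/\partial J_{bk}$, using Wirtinger derivatives. Gaussian integration by parts reads $E\{\bar J_{ak}f\}=\sum_bS_{ba}E\{\partial f/\partial J_{bk}\}$, and gives
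\begin{equation}\label{eq:ibp}
E\{\tr(\bS\,{\cal D}\bY)\}=E\{\tr(\bJ^H\bY)\}=\ell\,E\{w\}.
\end{equation}
With $\be_b$ the $b$th coordinate vector, $\partial\bW/\partial J_{bk}=\be_b\bJ_k^H$ and $\partial\lambda_i/\partial J_{bk}=(\bJ_k^H\bu_i)(\bu_i^H\be_b)$. So for any function $f$ of the eigenvalues,
$$
\sum_k\bJ_k\frac{\partial f}{\partial J_{bk}}=\sum_i(\partial_if)\,\bu_i\bu_i^H\be_b .
$$
Apply this to $w$ and to $t$, and use ${\rm d}\bG=-\bG({\rm d}\bW+\bI\,{\rm d}t)\bG$. Then
$$
{\cal D}\bY=w\Big[K\bG-\tr(\bJ^H\bG\bJ)\bG-t\bG^2\sum_i\gamma_i\bu_i\bu_i^H\Big]+\bG\sum_i(\partial_iw)\bu_i\bu_i^H .
$$
Since $\tr(\bJ^H\bG\bJ)=\ell$ and $t\bG\bu_i=(1-q_i)\bu_i$, this is the matrix in the lemma.

To justify (\ref{eq:ibp}), note that $\|\bG\|=O(1/\lambda_K)$ and $\|\bJ^H\bG\bJ\|\le1$. Also $\|\bG\bJ\|$ and the $\bJ$-gradients of $w$ and $\log t$ are $O(\lambda_K^{-1/2})$. So $\bY$ is square integrable, and its first derivatives are $O(1/\lambda_K)$, hence integrable. The rank-deficient matrices form an algebraic set of real codimension $2(p-K+1)\ge4$, which almost every line parallel to a coordinate axis misses. We may therefore integrate by parts along such lines and apply Fubini's theorem.\hfill$\square$

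\subsection{Proof of Lemma~\ref{le:det}}
Here $\bW$ is fixed. An $L\times p$ standard complex Gaussian matrix factorizes as $\bGam=\bT\bPhi$, where $\bT=(\bGam\bGam^H)^{1/2}$ is independent of $\bPhi$ and $E\{\bT^{-2}\}=\bI/(p-L)$. Hence
\begin{equation}\label{eq:mu}
\mu_L:=E\{\tr(\bGam\bW\bGam^H)^{-1}\}=\frac{\tr\bH_L}{p-L}.
\end{equation}
As $\tr(\bH_L\bW)=L$, we have $\tr(\bH_L\bG_L^{-1})=L+(p-L)t_L\mu_L$. By the arithmetic--geometric mean inequality it suffices to prove $t_L\mu_L\le1$. Rescale $\bW$ so that $t_L=1$.

We use the noise-free case of a formula of Gao, Smith and Clark \cite{GSC}. Let $\bz_0,\ldots,\bz_K$ be independent standard complex Gaussian $L$-vectors, and put $U=\bz_0^H(\sum_{j\ge1}\lambda_j\bz_j\bz_j^H)^{-1}\bz_0$. Then
\begin{equation}\label{eq:tail}
\Pr(U>s)=\frac{\sum_{k=0}^{L-1}e_k(\lambda_1,\ldots,\lambda_K)\,s^k}{\prod_j(1+\lambda_js)},
\end{equation}
where $e_k$ is the $k$th elementary symmetric polynomial. Clearly $\mu_L=E\{U\}=\int_0^\infty\Pr(U>s)\,{\rm d}s$.

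Put $v_j=q_j(1-q_j)$, $D_j(s)=1-q_j+q_js$ and $D=\prod_jD_j$. The right side of (\ref{eq:tail}) is the probability of fewer than $L$ successes in independent trials with success probabilities $q_js/D_j(s)$. At $s=1$, let $P$ be the probability of exactly $L$ successes, and $P_j$ that of exactly $L-1$ among the trials other than $j$. Differentiating one success probability at a time shows that $U$ has density $\sum_jv_jP_js^{L-1}/\{D_j(s)D(s)\}$. Thus
\begin{equation}\label{eq:mu1}
\mu_L-1=P\sum_jv_jf_jh_j,\qquad f_j=\frac{P_j}{P},\qquad
h_j=\int_0^\infty\frac{s-1}{D_j(s)}\,\frac{s^{L-1}}{D(s)}\,{\rm d}s .
\end{equation}
Since $(s-1)/\{1+q(s-1)\}$ decreases in $q$, the $h_j$ are ordered oppositely to the $q_j$. Since $\sum_jq_j=L$,
$$
\sum_jv_jh_j=-\big[s^L/D(s)\big]_0^\infty=0 .
$$

We claim that $q_j>q_k$ implies $f_j\ge\min\{f_k,1\}$. Let $\alpha_r$ be the probability of $r$ successes among the trials other than $j$ and $k$. Then
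$$
P_j=(1-q_k)\alpha_{L-1}+q_k\alpha_{L-2},\qquad P_j-P_k=(q_j-q_k)(\alpha_{L-1}-\alpha_{L-2}).
$$
If $\alpha_{L-1}\ge\alpha_{L-2}$ then $f_j\ge f_k$. Otherwise $\alpha_L\le\alpha_{L-1}$, because a sum of independent Bernoulli variables is unimodal. In that case
$$
P=q_jP_j+(1-q_j)[(1-q_k)\alpha_L+q_k\alpha_{L-1}]\le P_j,
$$
so $f_j\ge1$. This proves the claim.

For any $c\le1$, therefore, $f_j-c$ changes sign at most once as $q_j$ increases, and from negative to nonnegative. If a sequence with this sign pattern sums to zero, its inner product with a decreasing sequence is nonpositive. We use this twice.

First, $q_jf_j$ is the probability that trial $j$ succeeds given $L$ successes in all, so $\sum_jq_j(f_j-1)=0$. Pairing with $1-q_j$ gives $\bar f:=\sum_jv_jf_j/\sum_jv_j\le1$. (This step is related to Yu's majorization theorem for rejective sampling \cite{Yu}.) Second, $\sum_jv_j(f_j-\bar f)=0$, and pairing with $h_j$ gives $\sum_jv_jf_jh_j\le\bar f\sum_jv_jh_j=0$. By (\ref{eq:mu1}), $\mu_L\le1$.\hfill$\square$

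\subsection{Proof of Lemma~\ref{le:pair}}
Put $t=t_\ell$, $t'=t_{\ell'}<t$, $k=K-\ell$, $k'=K-\ell'$, $\Delta=\ell'-\ell$, and
$$
r_i=\frac{y_i'}{y_i}=\frac{\ell}{\ell'}\,\frac{\lambda_i+t}{\lambda_i+t'} .
$$
From the definitions,
\begin{equation}\label{eq:r}
q_ir_i=\frac{\ell}{\ell'}\,q_i',\qquad(1-q_i)r_i=\e^\tau\frac{k}{k'}\,(1-q_i').
\end{equation}
Adding these and summing over $i$, and doing the same with the roles of $\ell$ and $\ell'$ exchanged,
\begin{equation}\label{eq:sums}
\sum_ir_i=\ell+\e^\tau k,\qquad\sum_ir_i^{-1}=\ell'+\e^{-\tau}k' .
\end{equation}
As $r_i$ decreases and $q_i$ increases with $\lambda_i$, Chebyshev's sum inequality gives $\ell=\sum_iq_ir_i\le(\ell/K)\sum_ir_i$. So $\tau\ge0$. Then $\sum_ir_i^{-1}\le K$, whence $\prod_ir_i\ge1$. It remains to prove (\ref{eq:pair}), which takes two steps.

\emph{Step 1.} Let $x=\e^\tau-1$, and let $\nu_i=(q_i'-q_i)/\Delta$, a probability vector. We show that
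$$
Q:=\sum_i\nu_i\,(r_i+r_i^{-1}-2)\le2x .
$$
From $\nu_i\le1/\Delta$ and (\ref{eq:sums}),
$$
Q\le x+\frac{k'x^2}{\Delta(1+x)} .
$$
On the other hand, adding the two equations in (\ref{eq:r}) gives $r_i\le\e^\tau k/k'$. Also $\sum_iq_i'/r_i=\ell'$, and $\sum_iq_i/r_i\ge\ell^2/\sum_iq_ir_i=\ell$, so $\sum_i\nu_i/r_i\le1$. Hence
$$
Q\le\e^\tau\frac{k}{k'}-1=x+\frac{\Delta(1+x)}{k'} .
$$
The last terms of these two bounds have product $x^2$, so one of them is at most $x$.

\emph{Step 2.} By (\ref{eq:r}), $\gamma_i'=\gamma_ir_i^2/\zeta$ with $\zeta=\sum_i\gamma_ir_i^2$. Both $(\gamma_i\gamma_i')^{1/2}$ and $\nu_i$ are proportional to $\lambda_i/\{(\lambda_i+t)(\lambda_i+t')\}$, and the former sum to at most one. So $(\gamma_i\gamma_i')^{1/2}\le\nu_i$. With $V=\sum_i\gamma_i(r_i-1)^2$, it follows that
$$
Q_0:=\sum_i(\gamma_i\gamma_i')^{1/2}(r_i+r_i^{-1}-2)=V/\sqrt\zeta\le Q .
$$

Let $T$ be the left side of (\ref{eq:pair}). We show that $T\le2Q_0$. Exchanging primed and unprimed quantities leaves $T$ and $Q_0$ unchanged and inverts $\zeta$, so for this inequality we may assume $\zeta\ge1$. We have
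$$
\frac{r_i-1}{r_i+1}(\gamma_i'-\gamma_i)=\frac{\gamma_i(r_i-1)^2}{\zeta}+\frac{\zeta-1}{\zeta}\,\gamma_i\,\frac{1-r_i}{1+r_i}.
$$
Split $V=V_++V_-$ according as $r_i>1$ or $r_i\le1$. By the Cauchy--Schwarz inequality,
$$
\sum_i\gamma_i[1-r_i]_+\le\sqrt{V_-},\qquad
\zeta-1\le\sum_i\gamma_i[r_i-1]_+(r_i+1)\le\sqrt{V_+}\,(\sqrt\zeta+1).
$$
Since $\sqrt{V_+V_-}\le V/2$, we obtain $T\le V(3+\sqrt\zeta)/(2\zeta)\le2Q_0$.

The two steps give $T\le4(\e^\tau-1)$, which is at most $5\tau$ for $\tau\le0.4$. For $\tau>0.4$ we have $T\le\sum_i|\gamma_i'-\gamma_i|\le2<5\tau$.\hfill$\square$

\end{document}
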